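# Tight Summary Sizes for Zero-Error Distributed k-Center with Outliers and Fairness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A summary for distributed $k$-center with $z$ outliers can certify coverage by keeping $z+1$ witnesses near every omitted point. A recent two-round algorithm does this and obtains a 6-approximation from $O(kz)$ point records per worker. We determine how far this size can be reduced by randomized protocols that may give up with probability $1/3$ but never return a bad solution. The metric is arbitrary, each worker sends one message, and the coordinator outputs centers chosen among the points it receives.

When the optimal radius is supplied, the optimal size is $\Theta(k\sqrt z+z)$ for every ratio in $[4,6)$, and ratio 4 is attained at this size in polynomial time. From ratio 6 on, with unrestricted computation, the size is $\Theta(k+z)$. When the radius is known only within a factor of five, every ratio below 7 requires $\Omega(kz)$ records. For fair selection from $2\le g\le k$ groups with the radius supplied, we give a polynomial-time 7-approximation of size $O(k(\sqrt z+g)+z)$. With unrestricted computation, this size is necessary and sufficient for every fair ratio in $[5,7)$.

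## 1 INTRODUCTION

The $k$-center problem with outliers asks for $k$ representatives that cover all but $z$ points within the smallest possible radius. On distributed data, a coordinator must choose them without seeing most of the points. It therefore needs evidence that the unseen points are covered.

Anonymous (2026) supplies this evidence by redundancy. Every omitted point has $z+1$ nearby witnesses in the summary, and they cannot all be discarded. Given the optimal radius, this yields a 6-approximation from $k(z+1)+z$ records per worker. With quotas on the centers from each of $g$ groups, it yields an 11-approximation from $k(z+g+1)+z$ records. Geometric guessing replaces the radius by a supplied interval.

We ask how many witnesses such certainty requires. We allow randomization, and we allow the coordinator to give up with probability $1/3$. Any solution it does return must meet the approximation guarantee and the exact budgets. We call such protocols *zero-error*. The question is whether the product $kz$ survives.

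Our results, for at least four workers, $k\ge5$ and $z\ge2$, are as follows.

- **About $\sqrt z$ witnesses per cluster are necessary and sufficient.** With the radius supplied, every ratio below 6 needs $\Omega(k\sqrt z+z)$ records per worker. A polynomial-time protocol attains ratio 4 at this size. The threshold is exact: ratio 6 is attainable with $O(k+z)$ records by exhaustive search (Thm. 11).
- **Guessing cannot replace the radius.** If the optimum is only known to lie in $[1,5]$, every ratio below 7 needs $\Omega(kz)$ records (Thm. 6). In this setting, for fixed $\varepsilon<1$, the $(6+\varepsilon)$-approximation of Anonymous (2026) has optimal size up to a constant factor.
- **Fairness moves the threshold to 7.** With the radius supplied, $2\le g\le k$ and unrestricted computation, the optimal size is $\Theta(k(\sqrt z+g)+z)$ for ratios in $[5,7)$ and $\Theta(kg+z)$ from 7 on. The former size suffices for ratio 7 in polynomial time (Thm. 14).

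The square root comes from a balance. A sample of $t$ points from a cluster of about $z$ points can overlook about $z/t$ inliers, whose coverage then cannot be certified. However, the coordinator can check the $t$ sampled points directly and count them instead. This repays the loss once $t\gtrsim z/t$.

The lower bounds count point records and permit unlimited side information and computation. They do not apply to protocols that may return a wrong answer. Unlike the algorithms of Anonymous (2026), our protocols output only the centers. Each worker can identify its own outliers from the centers and the radius, as in Guo & Li (2018).

### 1.1 RELATED WORKS

**DISTRIBUTED ALGORITHMS.** Malkomes et al. (2015) obtain ratio 13 from $k+z$ weighted points per worker. Ceccarello et al. (2019) obtain $3+\varepsilon$ with size exponential in the doubling dimension. Guha et al. (2017) and Guo & Li (2018) reduce communication through further rounds or additional outliers. The witness idea goes back to the $O(kz)$-space streaming algorithm of McCutchen & Khuller (2008).

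**LOWER BOUNDS.** Chiplunkar et al. (2020) show that, even without outliers, workers that send subsets of their input must send a constant fraction of it to beat ratio 4. We borrow their device of hiding important points among locally equidistant ones. Guo & Li (2018) prove an $\Omega(z)$-bit bound for an exact outlier budget. Kale (2019) proves an $\Omega(k^2)$ streaming bound under partition constraints. We know of no published lower bound for our setting that multiplies $k$ by a power of $z$.

**TECHNIQUES.** Lem. 7 combines the filtering step of Harris et al. (2019) and Chakrabarty & Negahbani (2019) with the perceptron potential of Novikoff (1962). The same-group candidates in Section 4 are those of Anonymous (2026).

## 2 PRELIMINARY

Let $(P,d)$ be a metric space with $n$ points, partitioned among $m$ workers as $P_1,\dots,P_m$. Throughout, $m\ge4$, $k\ge5$ and $z\ge2$. Write $B(C,r)$ for the set of points within distance $r$ of $C$.

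**THE PROBLEMS.** The cost of $C\subseteq P$ is the least $r$ with $|B(C,r)|\ge n-z$. In $k$-center with outliers (kCO), $C$ is feasible if $|C|\le k$. In the fair version (FkCO), $P$ is partitioned into groups $G_1,\dots,G_g$, and $C$ is feasible if $|C\cap G_\ell|\le k_\ell$ for all $\ell$. The quotas $k_\ell\ge0$ sum to $k$, and groups may be empty.

Let $r^*$ be the optimal cost. For the analysis, fix an optimal solution with outlier set $O^*$. The remaining points are *inliers*. They are partitioned into at most $k$ *optimal clusters*, each within $r^*$ of its center.

**DISTRIBUTED MODEL.** All parties know $m$, $z$, the center budgets, a radius $R$ and a shared random string. Worker $i$ sees the identities, groups and mutual distances of its points. It sends a set $S_i\subseteq P_i$ of *records* and an auxiliary string. The coordinator's *view* consists of these messages and the distances within $S=\bigcup_iS_i$. It outputs a set $C\subseteq S$ or gives up. These are the two MapReduce rounds.

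A *zero-error $\alpha$-protocol* satisfies two conditions on every instance with $r^*=R$:

1. Every set it outputs is feasible and has cost at most $\alpha r^*$.
2. It gives up with probability at most $1/3$.

Its *size* is the largest expected number of records sent by a worker on such an instance. Independent repetition shows that $1/3$ may be replaced by any constant in $(0,1)$. Our upper bounds hold for every outcome of the coins, and they also bound the number of $O(\log n)$-bit auxiliary words.

We use two known tools.

**Lemma 1** (Feige, 2006, Thm. 1, rescaled)**.** *Let $Y$ be a sum of independent nonnegative random variables, each with mean at most $c>0$. For every $\delta>0$,*
$$\Pr[Y<\mathbb EY+\delta c]\ge\min\{\delta/(1+\delta),\,1/13\}.$$

**Lemma 2.** *Consider a uniform or transversal matroid in which each element $u$ has an integer weight $\omega(u)\ge0$ and a finite set $Z_u$. Put $Z(I)=\bigcup_{u\in I}Z_u$. In polynomial time one can find an independent set $I$ such that, for every independent $I'$,*
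$$\omega(I)+|Z(I)|\ge\omega(I')+\tfrac12|Z(I')|.$$

*Proof.* By linear programming, maximize $\omega\cdot y+\frac12\sum_p\min\{1,\sum_{u:p\in Z_u}y_u\}$ over the matroid polytope. The optimum is at least the right-hand side. Since $1-\prod(1-y_u)\ge(1-1/e)\min\{1,\sum y_u\}$, the multilinear extension of $\omega(I)+|Z(I)|$ at the maximizer is at least this optimum. Pipage rounding turns the maximizer into an independent set without decreasing this explicitly computable extension (Ageev & Sviridenko, 2004; Calinescu et al., 2007). □

## 3 ZERO-ERROR k-CENTER WITH OUTLIERS

### 3.1 THE HARD INSTANCES

Fix integers $b\ge2$ and $t\ge0$, and put $N=z+t+1$. The points form $b$ *columns*. Each column contains three *blocks* $A,B,Q$ of $N$ points each, and some single points called *hubs*. Three *block workers* hold all the $A$-, $B$- and $Q$-blocks, respectively. A fourth worker holds the hubs. The blocks of each worker are either all *wide* or all *narrow*.

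For distinct points, let $d_0(p,q)$ be 10 if they lie in different columns, 2 if they lie in the same wide block, and 1 otherwise. This is a metric. We give each point a position $\pi(p)$ in $\mathbb Z$ or $\mathbb Z^2$ and set
$$d(p,q)=\max\{d_0(p,q),\ \|\pi(p)-\pi(q)\|_1\}.$$
This is again a metric. Nonzero distances are at least 1 and $n>k+z$ in all our instances, so $r^*\ge1$.

Positions will always be within 10 of each other, and within one block they will differ by at most $d_0$. A block worker therefore sees exactly $d_0$, which we call its wide or narrow *standard input*. In particular, its message does not depend on the positions.

Two columns $J\ne J'$ are *special*. The others are *plain*: all their positions are zero, so one hub covers the column at radius 1.

Call $(J,J')$ *light* if at most $t$ points are sent from each block in these two columns. Suppose a block worker sends at most $b(t+1)/12$ records in expectation. Then it sends more than $t$ from a uniformly random column with probability at most $1/12$. If all block workers obey this bound, a union bound over six blocks gives, for a uniformly random pair,
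$$\Pr[(J,J')\text{ is light}]\ge\tfrac12.\tag{1}$$

For the main construction, take $R=1$, $b=k-1$ and $t\le z-1$. Each column has one hub. In a special column the hub has position $-1$, and the blocks use these positions:

| Block | Type | Rest | Near | Far |
|---|---|---|---|---|
| $A$ | wide | 0 | 2 | −2 |
| $B$ | wide | 4 | 4 | 6 |
| $Q$ | narrow | 4 | 3 | 5 |

A special column is in one of three states.

- **Rest.** All points have their rest positions. The hub and any point of $Q$ cover the column at radius 1.
- **Near.** All but $z-1$ points of $A$, and one point of $Q$, move to their near positions. The moved point of $Q$ covers the column at radius 1, except for $z$ points: the hub and the unmoved points of $A$.
- **Far.** All unsent points of the three blocks move to their far positions. The hub and any moved point of $Q$ cover the column at radius 1.

If one special column is near and the other is at rest or far, then $(b-2)+1+2=k$ centers suffice, so $r^*=1$. For fixed coins and special columns, all choices of states that move no sent point produce the same view. We call it the *rest view*.

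### 3.2 LOWER BOUNDS

**Lemma 3.** *Fix the coins of a zero-error $\alpha$-protocol with $\alpha<6$. If $(J,J')$ is light, the coordinator gives up on the rest view.*

*Proof.* Since $t\le z-1$, either special column can be made near without moving a sent point. Hence the rest view arises on an instance with $r^*=1$.

Suppose the coordinator outputs $C$. Then $|C|\le k$, and $C$ meets every plain column. So at most three centers lie in the special columns. Divide each special column into two *sides*: $A$ with its hub, and $B\cup Q$. One of the four sides has no center.

Make that side's column far and the other column near, moving no sent point. This instance has $r^*=1$ and produces the same output $C$. The wide block of the side without a center has at least $N-t=z+1$ unsent points. If it is $A$, these points are at $-2$, while all centers in the column are at 4. If it is $B$, they are at 6, while all centers in the column are at 0 or $-1$. In both cases $C$ costs at least 6, a contradiction. □

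The instance in this proof depends on the coins, which is legitimate because errors are forbidden for every outcome. To bound the probability of giving up, we now produce the rest view from an instance chosen independently of the coins.

**Lemma 4.** *For $\alpha<6$, every zero-error $\alpha$-protocol for kCO has an instance with $r^*=R=1$ on which $m-3$ workers each send more than $(k-1)\sqrt z/48$ records in expectation.*

*Proof.* Put $t=\lfloor\sqrt z/4\rfloor$. Call a worker *cheap* if it sends at most $b(t+1)/12$ records in expectation on each of the two standard inputs. Suppose three workers are cheap, and make them the block workers.

Choose $(J,J')$ uniformly. Leave $J'$ at rest. Make $J$ near, choosing its $t+2$ moving points of $A$ and its moving point of $Q$ uniformly. Given that the pair is light, the probability that a sent point moves is at most
$$\frac{t(t+2)}N+\frac tN\le\frac{4t^2}z\le\frac14.$$
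By (1) and Lem. 3, the protocol gives up with probability at least $3/8$. The same then holds on some fixed instance with $r^*=1$, a contradiction.

Thus at most two workers are cheap. Reserve one worker for the hubs, and give $m-3$ of the others a standard input on which they exceed the bound. With all columns plain, this instance has $r^*=1$. □

The additive terms come from standard examples. A *site* is a set of more than $z$ points at mutual distance 1, lying at a common distance greater than $\alpha$ from all other points. When $r^*=1$, every site needs a center.

**Lemma 5.** *For every finite $\alpha$, a zero-error $\alpha$-protocol for kCO has size $\Omega(k+z)$.*

*Proof.* A worker holding $k$ sites must send $k$ records whenever the protocol answers.

Next, give one worker $k-1$ sites, and divide $z+2$ further points as evenly as possible between two other workers. These points are mutually far apart, except for one uniformly random pair across the two workers, which is at distance 1. Every valid output contains a point of this pair. The messages are independent of the pair, so one of the two workers sends $\Omega(z)$ records in expectation. □

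Without the radius, an instance with both special columns at rest is itself a legal input. No point then has to escape a sample, and we can take $t$ proportional to $z$.

**Theorem 6.** *Let $\alpha<7$. Suppose a protocol for kCO is not given the radius and satisfies both zero-error conditions whenever $1\le r^*\le5$. Then on some such instance, $m-3$ workers each send more than $(k-3)\lfloor z/2\rfloor/12$ records in expectation.*

*Proof.* Take $b=k-3$ and $t=\lfloor z/2\rfloor-1$. All blocks are wide, and each has its own hub. A block with its hub is a side. Special columns use these positions:

| Block | Rest | Near | Far | Hub |
|---|---|---|---|---|
| $A$ | (−3,0) | (−1,0) | (−5,0) | (−4,0) |
| $B$ | (3,0) | (1,0) | (5,0) | (4,0) |
| $Q$ | (0,2) | (0,0) | (0,4) | (0,3) |

Fix the coins and a light pair. In the far state all unsent block points move, and the three hubs cover the column at radius 1. In the near state the unsent points of $A$ and $B$ move, together with one unsent point of $Q$. That point and the hub of $Q$ cover all but at most $2t+2\le z$ points at radius 1. Since $k=(b-2)+5$, one near and one far column give $r^*=1$.

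Suppose the coordinator answers on the rest view. As before, it must serve every plain column, so one of the six sides has no center. Make that side's column far and the other near. Every far position is at distance at least 7 from the rest and hub positions of the other sides. The output therefore costs at least 7, a contradiction.

Now leave both special columns at rest. This instance has $1\le r^*\le5$, because the hubs of $A$ and $B$ can be used in one special column together with the hub of $Q$, while in the other a point of $Q$ covers everything but two hubs at radius 5. If three workers each sent at most $b(t+1)/12$ records in expectation on the wide standard input, (1) would make the protocol give up with probability at least $1/2$ for some pair. Conclude as in Lem. 4. □

### 3.3 THE TWO-STAGE ALGORITHM

We now match Lem. 4. The protocol has two stages.

1. **PARALLEL STAGE.** Each worker sends $O(\sqrt z)$ random weighted nets. For one of them it also sends $O(\sqrt z)$ witnesses from each large cell.
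2. **COORDINATOR STAGE.** The coordinator searches for centers whose coverage of $n-z$ points follows from these data.

A *net map* on $V$ is a map $\varphi:V\to V$ with $d(p,\varphi(p))\le2R$ whose image points are pairwise more than $2R$ apart. The image points are *heads*, and their preimages are *cells*. If $R\ge r^*$, each optimal cluster contains at most one head. We need nets that, on average, move almost no extra weight onto the unknown outliers.

**Lemma 7.** *Given weights $w:V\to\mathbb Z_{\ge0}$ of total at most $n$, one can compute in polynomial time a list of net maps such that a uniformly random map $\varphi$ from the list satisfies*
$$\mathbb E\,w(\varphi^{-1}(q))\le w(q)+\frac1{4z}\qquad\text{for every }q\in V.$$

*Proof.* Start with $x=0\in\mathbb Z^V$ and perform $M=32z^2n^2$ iterations. In each iteration, build $\varphi$ by repeatedly making an unassigned point of largest $x$-value a head and assigning to it all unassigned points within $2R$. Put $u(q)=w(q)-w(\varphi^{-1}(q))$, and replace $x$ by $x+u$.

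Before the update, $\langle u,x\rangle=\sum_pw(p)(x_p-x_{\varphi(p)})\le0$. Also $\|u\|_2^2\le2n^2$, since $u$ is a difference of two nonnegative vectors of sum at most $n$. The final vector therefore satisfies $\|x\|_2^2\le2Mn^2$. The average of the vectors $u$ is $x/M$, and its coordinates have absolute value at most $n\sqrt{2/M}=1/(4z)$. □

From now on $t=\lceil22\sqrt z\rceil$. A cell is *small* if it has fewer than $t$ points and *large* otherwise.

> **Algorithm 1: LOCALSUMMARY** (worker $i$, using its own independent coins)
>
> 1. Set $V=P_i$. Apply Lem. 7 to $V$ with unit weights. While some listed map has more than $2k$ heads, delete those heads from $V$ and recompute the list. If more than $2z$ points are deleted, make the protocol give up.
> 2. Let $\mathcal D_i$ be the uniform distribution on the final list, with each map extended by the identity on $P_i\setminus V$. Cells still refer only to $V$.
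> 3. Let $L_i\subseteq V$ contain the points that lie in a small cell with probability at most $1/12$. Independently for each $p\in P_i\setminus L_i$, draw $\psi(p)$ with the law of $\varphi(p)$ for $\varphi\sim\mathcal D_i$.
> 4. Draw $\varphi_0,\dots,\varphi_t$ independently from $\mathcal D_i$. Let $\varphi_{t+1}$ equal $\varphi_1$ on the small cells of $\varphi_0$, and $\varphi_0$ elsewhere. For $0\le j\le t+1$, let $a_j$ equal $\varphi_j$ on $L_i$ and $\psi$ elsewhere.
> 5. From each large cell $K$ of $\varphi_0$, sample $t$ points uniformly without replacement. Let $W_K$ consist of the sampled points that lie in $L_i$.
> 6. Send the image and preimage sizes of every $a_j$, with the contribution of $\psi$ sent only once. Send every $W_K$ with the head of $K$.

Combine the workers' maps into maps on $P$, and put $L=\bigcup_iL_i$. A *test* is a pair $(j,Z)$ in which either $Z=\varnothing$, or $j=0$ and $Z=W_K$ for one large cell $K$. Its weights on $S$ are
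$$w(q)=|\{p\in P\setminus Z:a_j(p)=q\}|.$$
The coordinator can compute them, since $a_0$ maps all of $W_K$ to the head of $K$.

> **Algorithm 2: CERTIFY** (coordinator)
>
> For every test $(j,Z)$ and every map $\gamma$ listed by Lem. 7 for $(S,w)$:
>
> 1. For $u\in S$, put $\omega(u)=w(\gamma^{-1}(u))$ and $Z_u=Z\cap B(u,4R)$.
> 2. Obtain $C$ from Lem. 2 for the uniform matroid of rank $k$ on $S$.
> 3. Return $C$ if $\omega(C)+|Z(C)|\ge n-z$.
>
> If nothing is returned, give up.

### 3.4 THEORETICAL ANALYSIS

Let $F$ be the set of points within $2R$ of an inlier. Call a test *good* if
$$w(S\setminus O^*)+\tfrac12|Z\cap F|\ge n-z.\tag{2}$$
A random net puts weight at most about $z$ on the outliers in expectation, but it could exceed $z$ almost always. The next lemma shows that the excess is then usually small enough to be repaid.

**Lemma 8.** *If $R\ge r^*$, worker $i$ sends $O(k\sqrt z+|P_i\cap O^*|)$ records and words, and a good test exists with probability at least $1/78$.*

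*Proof.* More than half of each set deleted in step 1 consists of outliers, so at most $2|P_i\cap O^*|$ points are deleted. Each final map has at most $2kt$ points in small cells, which gives $|V\setminus L_i|\le24kt$. The maps $\varphi_j$ and sets $W_K$ contribute $O(kt)$ further records and words. This proves the size bound.

Let $\varphi$ be a fresh global map, and put $\theta_p=\Pr[\varphi(p)\in O^*]$. Lem. 7 gives $\sum_p\theta_p\le z+1/4$.

Let $Y$ count the points $p\notin L$ with $\psi(p)\in O^*$. By Lem. 1, $Y<\mathbb EY+1/4$ with probability at least $1/13$. Fix such a $\psi$. It remains to find a good test with conditional probability at least $1/6$.

Points of $L\setminus F$ are always mapped into $O^*$. Define
$$\beta=z-Y-|L\setminus F|,\qquad X(\varphi)=|\{p\in L\cap F:\varphi(p)\in O^*\}|.$$
Then
$$\mathbb EX=\sum_p\theta_p-\mathbb EY-|L\setminus F|\le\beta+\tfrac12,$$
so the integer $\beta$ is nonnegative. The test $(j,\varnothing)$ is good exactly when $X(\varphi_j)\le\beta$.

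*Case 1: $\Pr[X\le\beta]\ge1/t$.* One of $\varphi_1,\dots,\varphi_t$ gives a good test with probability at least $1-1/e$.

*Case 2: $\Pr[X\le\beta]<1/t$.* Since $X$ is a nonnegative integer,
$$\tfrac34\le\Pr[X>\beta]\le\mathbb E(X-\beta)^+=\mathbb EX-\beta+\mathbb E(\beta-X)^+\le\tfrac12+\beta/t.$$
It follows that $\beta\ge t/4$, that $\mathbb E(X-\beta)^+\le3\beta/t$, and that $\mathbb EX\le3\beta/2$. By Markov's inequality, each of the following has probability at least $3/4$:

- (i) $X(\varphi_0)\le\beta+12\beta/t$.
- (ii) $|\varphi_0^{-1}(O^*)|\le5z$.
- (iii) At most $\beta/2$ points of $L\cap F$ lie in small cells of $\varphi_0$ and are mapped into $O^*$ by $\varphi_1$.

For (iii), independence and the definition of $L$ bound the expectation by $\mathbb EX/12\le\beta/8$. All three events hold together with probability at least $1/4$. Fix $\varphi_0,\varphi_1$ for which they do.

Consider the large cells of $\varphi_0$ whose heads are outliers. If they contain at most $\beta/2$ points of $L\cap F$ in total, then (iii) makes $(t+1,\varnothing)$ good.

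Otherwise, by (ii), one such cell $K$ has $|K\cap L\cap F|/|K|>\beta/(10z)$. The variable $|W_K\cap F|$ is hypergeometric. Since $t^2\ge480z$, its mean $\nu$ satisfies
$$\nu\ge\frac{t\beta}{10z}\ge\frac{48\beta}t\ge12.$$
Its variance is at most $\nu$. By Chebyshev's inequality, $|W_K\cap F|\ge\nu/2\ge24\beta/t$ with probability at least $1-4/\nu\ge2/3$.

Removing $W_K$ takes weight only from the head of $K$, which is an outlier. By (i), the test $(0,W_K)$ thus has $w(S\setminus O^*)\ge n-z-12\beta/t$, and (2) follows. Case 2 therefore succeeds with probability at least $\frac14\cdot\frac23=\frac16$. □

**Lemma 9.** *Every set returned by Alg. 2 has cost at most $4R$. If $R\ge r^*$ and a good test exists, Alg. 2 returns a set.*

*Proof.* The quantity $\omega(C)$ counts the points $p\notin Z$ with $\gamma(a_j(p))\in C$. Each is within $4R$ of $C$, as is each point of $Z(C)$. This proves the first claim.

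Fix a good test. Summing Lem. 7 over $S\cap O^*$ and using integrality, some listed $\gamma$ satisfies $\omega(S\cap O^*)\le w(S\cap O^*)$. Let $I'$ be its set of inlier heads. Then $\omega(I')\ge w(S\setminus O^*)$, and $I'$ has at most one point in each optimal cluster.

If $I'$ meets every optimal cluster, then $F\subseteq B(I',4R)$. Otherwise $|I'|<k$. In that case, if $Z=W_K$, add the head of $K$ to $I'$; it is within $2R$ of all of $Z$. Either way $|I'|\le k$ and $Z\cap F\subseteq Z(I')$. By Lem. 2 and (2), the set computed in step 2 passes step 3. □

At ratio 6, one witness per cluster is enough.

**Lemma 10.** *With unrestricted computation, kCO has a zero-error 6-protocol of size $O(k+z)$.*

*Proof.* Each worker partitions its input into the fewest parts of diameter at most $2R$. There are at most $k+z$ parts. It sends each part's size and an independent uniform representative. The coordinator searches for $k$ centers such that the parts with a representative within $4R$ of a center have total size at least $n-z$. Any such set costs at most $6R$.

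Choose one representative from each optimal cluster that contains one. These centers cover all inlier representatives within $2R$. Call a part *mixed* if it contains both inliers and outliers. If no part is mixed, the search succeeds.

Otherwise let $K$ be a mixed part with the most outliers, say $c$. Let $Y$ be the total size of the other mixed parts whose representatives are outliers. The mean contribution of each part is its number of outliers, which is at most $c$. By Lem. 1, $Y<\mathbb EY+c$ with probability at least $1/13$. In that event, the parts other than $K$ with outlier representatives have total size at most $z$.

The part $K$ meets some optimal cluster. If that cluster supplied a center, the center is within $4R$ of the representative of $K$. If not, use this representative as the cluster's center. So the search succeeds with probability at least $1/13$, and constantly many repetitions suffice. □

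**Theorem 11.** *With the radius supplied, the minimum size of a zero-error $\alpha$-protocol for kCO is*
$$\Theta(k\sqrt z+z)\quad\text{for }4\le\alpha<6,\qquad\Theta(k+z)\quad\text{for }\alpha\ge6.$$
*In the first range, the minimum total number of records is $\Theta(mk\sqrt z+z)$, and a polynomial-time 4-protocol attains both bounds.*

*Proof.* The lower bounds are Lems. 4 and 5. For ratio 4, run 90 independent copies of Algs. 1 and 2 in parallel. By Lems. 8 and 9, all copies give up with probability at most $(77/78)^{90}<1/3$. Summing the size bound of Lem. 8 over the workers gives the total. Ratio 6 is Lem. 10. □

Lem. 9 holds for every $R$, so the protocol can be run on guessed radii and still certifies the cost of its output. It cannot, however, tell a guess that is too small from an unlucky run. This is why Thm. 11 is consistent with Thm. 6.

## 4 EXTENSION TO FAIR CENTER SELECTION

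Assume $2\le g\le k$ and that the radius is supplied. Sizes are now worst-case over the quotas as well.

### 4.1 LOWER BOUNDS

**Lemma 12.** *A zero-error $\alpha$-protocol for FkCO has size $\Omega(kg+z)$ for every finite $\alpha$, and size $\Omega(k\sqrt z)$ for $\alpha<7$.*

*Proof.* Lem. 5 gives $\Omega(z)$. For $\Omega(kg)$ we use an indexing construction in the spirit of Kale (2019). Put $h=\min\{g-1,\lfloor k/2\rfloor\}$. Give groups $1,\dots,h$ quota one, and group $g$ quota $k-h$.

Worker 1 holds $k-h+1$ sites, each containing points of all groups $1,\dots,h$. Worker 2 adds a group-$g$ point to every site except a uniformly random site $J$. It also holds one new single-group site for each group in $[h]$ except a uniformly random $\ell$. Then $r^*=1$, and every valid output contains a group-$\ell$ point of $J$. Worker 1 knows neither $J$ nor $\ell$, so it sends at least $\frac23h(k-h+1)=\Omega(kg)$ records in expectation.

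For $\alpha<7$, use Section 3.1 with $b=k-2$, with $t=\lfloor\sqrt z/4\rfloor$, and without $B$-blocks. The $A$-blocks are wide and blue, the $Q$-blocks are wide and red, and each block has a hub of its own color. The blue quota is 1 and the red quota is $k-1$. Special columns use these positions:

| Block | Rest | Near | Far | Hub |
|---|---|---|---|---|
| $A$ (blue) | 0 | 2 | −2 | −1 |
| $Q$ (red) | 5 | 3 | 5 | 6 |

The states are defined as in Section 3.1. At radius 1, a plain column is covered by its red hub, and a rest or far column by its two hubs. A near column is covered, up to $z$ outliers, by its red hub and its moved point of $Q$. With exactly one near column this uses one blue center and $b+1=k-1$ red centers, so $r^*=1$.

Suppose the pair is light and the coordinator answers on the rest view. Some special column has no blue center. Make it far and the other near, moving no sent point. At least $z+1$ points are then at position $-2$, at distance at least 7 from every center. This contradiction proves the analogue of Lem. 3. The proof of Lem. 4 now applies with the blue and red standard inputs, and gives size greater than $(k-2)\sqrt z/48$. □

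### 4.2 FAIR CENTER SELECTION

Each worker additionally sends, for every group, a maximal set of its points from that group at pairwise distances greater than $2R$. This adds at most $kg+|P_i\cap O^*|$ records. Let $T$ be the union of these *candidates*. Every optimal center $c$ has a same-group candidate $c'$ within $2R$. The set $C'$ of these replacements is feasible, and $c'$ covers the cluster of $c$ within $3R$.

**Lemma 13.** *Let $R\ge r^*$. Given $T$ and a good test, the coordinator can find and certify a feasible set of cost at most $5R$ by exhaustive search, and one of cost at most $7R$ in polynomial time.*

*Proof.* For any test, the inequality
$$w(S\cap B(C,3R))+|Z\cap B(C,5R)|\ge n-z$$
certifies cost at most $5R$. For a good test, $C'$ satisfies it. This proves the first claim.

For the second, modify Alg. 2. The ground set is now the disjoint union of the heads of $\gamma$ and a copy of $T$.

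- A head $u$ keeps its weight $\omega(u)$ and its set $Z_u=Z\cap B(u,4R)$. It may be assigned to any group that has a candidate within $3R$ of $u$.
- A candidate $u$ has weight zero and $Z_u=Z\cap B(u,5R)$. It may be assigned only to its own group.

The subsets that can be assigned within the quotas form a transversal matroid. Apply Lem. 2 to obtain $I$, and replace each head in $I$ by a candidate of its assigned group within $3R$. The result is feasible and covers at least $\omega(I)+|Z(I)|$ points within $7R$. Return it if this number is at least $n-z$.

For a good test, choose $\gamma$ as in Lem. 9. For each optimal cluster, put its head into $I'$ if it has one, and otherwise put in the replacement of its center. Assigning each element to the group of the corresponding optimal center shows that $I'$ is independent. Moreover, $\omega(I')\ge w(S\setminus O^*)$ and $Z\cap F\subseteq Z(I')$. Lem. 2 and (2) finish the proof. □

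**Theorem 14.** *For $2\le g\le k$, with the radius supplied, the minimum size of a zero-error $\alpha$-protocol for FkCO is*
$$\Theta(k(\sqrt z+g)+z)\quad\text{for }5\le\alpha<7,\qquad\Theta(kg+z)\quad\text{for }\alpha\ge7.$$
*There is also a polynomial-time zero-error 7-protocol of size $O(k(\sqrt z+g)+z)$.*

*Proof.* The lower bounds are Lem. 12. Lem. 8 uses only that there are at most $z$ outliers and at most $k$ clusters of diameter at most $2R$, so it holds for the fair optimum. With Lem. 13 and 90 repetitions, it gives the 5-protocol and the polynomial-time 7-protocol.

For size $O(kg+z)$, map each point to a local candidate within $2R$, and send only the candidates and their preimage sizes. The image of every inlier is within $5R$ of $C'$. Exhaustive search therefore finds a feasible set covering weight at least $n-z$ within $5R$, and every such set costs at most $7R$. □

## 5 CONCLUSION

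For zero-error protocols that send point records, the need for $z+1$ witnesses depends on what is known about the radius. If it is known only within a factor of five, $\Omega(kz)$ records are unavoidable below ratio 7. If it is supplied, the factor $z$ can be reduced to $\sqrt z$, while the polynomial-time ratios improve from 6 and 11 to 4 and 7. The factor $\sqrt z$ is necessary below ratio 6, and below ratio 7 with fairness. Our protocols that remove it at these thresholds use exhaustive search, and we leave open whether ratio 6 can be reached with zero error, linear size and polynomial time.
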